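# A sharp asymptotic Vapnik–Chervonenkis bound for generic targets of definable networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of the worst student compatible with $m$ examples of a learnable rule. Suppose that the class is definable in an o-minimal structure, as the usual feedforward networks are, that it has dimension $k\ge1$, and that the inputs have a continuous positive density. We prove that, for almost every target, the probability that some compatible student has error above $r/m$ converges as $m\to\infty$ to a limit between $G_k(r)$ and $2^kG_k(r)$, where $G_k(r)=e^{-r}\sum_{i<k}r^i/i!$. The factor $2^k$ replaces the growth function and is optimal. We also find the optimal factor for students with a fixed number of training errors. The mean error of the worst compatible student is asymptotically between $k/m$ and $2.68\,k/m$, whatever the VC dimension. The proof rests on a sharp inequality for random cones. For perceptrons with an input density, this inequality also gives a finite-sample bound for every target and, under a local regularity condition, a $1/\alpha$ threshold in the thermodynamic limit.

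## 1. Introduction

The Vapnik–Chervonenkis (VC) theorem guarantees that all students compatible with $m=\alpha d_{\rm VC}$ examples have an error of order at most $\ln\alpha/\alpha$ [1, 2]. Calculations for particular machines and training schemes instead give $1/\alpha$, with $\alpha$ the number of examples per parameter [3, 4]. After sharpening the first bound, Parrondo and Van den Broeck [1] asked whether a VC theorem with additional assumptions of a general kind could produce the second behaviour.

Some assumption is needed, since the logarithm does occur [5], even for half-spaces with a suitable distribution and target [6]. It can be reduced or removed when the disagreement coefficient, the star number or the local entropy is small [7, 8]. This includes smooth problems [9] and half-spaces with log-concave inputs [10]. Those bounds have unspecified constants and involve the VC dimension or further properties of the problem. The annealed theory [11] gives explicit rigorous bounds for finite classes [12], and the worst perceptron has been studied with replicas [13].

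Two sharp results are closest to ours. Campi and Garatti [14] found the optimal tail bound for the single solution of a convex program with random constraints. Kontorovich and Larsen [6] bounded the worst student of the one-parameter class of homogeneous half-planes by $2(1-\epsilon)^m$. We determine the exact asymptotic price of passing from one student to all students, for any definable class of dimension $k$ with a continuous positive input density and almost every target. The price is a factor $2^k$.

In section 2 we fix the notation and recall the bounds used for comparison. Section 3 presents the theorem and the geometric inequality behind it. In section 4 we apply the inequality to linear machines at finite sample size. Section 5 discusses the scope of the results. The proofs are in appendices A–C.

## 2. Review of the bounds for a learnable rule

Let $\mathfrak F$ be a class of functions $f:\Omega\to\{+1,-1\}$ containing the target $\bar f$. The examples $\xi_1,\dots,\xi_m$ are drawn independently from a distribution $P$. As in [1], $e_f$ is the probability that $f$ and $\bar f$ disagree, and $\nu_f^m$ is the frequency of errors on the examples. We study

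$$E_j=\sup\{e_f:\ f\in\mathfrak F,\ m\nu_f^m\le j\}. \tag{1}$$

Thus $E_0$ is the error of the worst student in the version space.

For $0\le\gamma<1$, the VC theorem [2] gives

$$\mathrm{Prob}[\exists f:\ \nu_f^m\le\gamma\epsilon,\ e_f\ge\epsilon]\le c_1\Delta(2m)\,e^{-(1-\gamma)^2m\epsilon/4}, \tag{2}$$

where $c_1$ is an absolute constant and $\Delta(m)\le(em/d_{\rm VC})^{d_{\rm VC}}$ is the growth function for $m\ge d_{\rm VC}$. The logarithm comes from the growth of this prefactor with $m$.

Now put

$$b_k(m,\epsilon)=\sum_{i<k}\binom mi\epsilon^i(1-\epsilon)^{m-i},\qquad G_k(r)=e^{-r}\sum_{i<k}\frac{r^i}{i!}. \tag{3}$$

The second expression is the limit of the first for $\epsilon=r/m$. It is also the tail of a sum of $k$ independent unit exponential variables. When $m\epsilon=r=uk$ with $u\ge1$, Chernoff's inequality bounds both expressions by $(ue^{1-u})^k$. A single student, selected by minimizing a fixed convex function of $k$ weights under convex constraints, has error above $\epsilon$ with probability at most $b_k(m,\epsilon)$ [14].

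A simple machine shows that a bound for all students must be larger. Let $P$ be uniform on $(0,k)$, and place one adjustable threshold in each unit interval. The version space is a box. After rescaling by $m$, its walls lie at asymptotically independent unit exponential distances $s_i^\pm$ from the target, so that

$$mE_0\to\sum_{i=1}^k\max(s_i^+,s_i^-) \tag{4}$$

in distribution. Each of the $2^k$ corners has an error with tail $G_k$.

## 3. A VC theorem for generic targets

Fix an o-minimal expansion of the real field [15]. We assume that $\Omega\subset\mathbb R^n$ is open and definable, and that $P$ has a continuous positive density $p$, which need not be definable. The class is $\mathfrak F=\{f_w:w\in\Theta\}$, where $\Theta\subset\mathbb R^W$ and the map $(w,\xi)\mapsto f_w(\xi)$ are definable. This covers fixed architectures built from linear maps, threshold units, rectifiers, sigmoids and softmax layers [16]. Such classes have finite VC dimension [17].

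An example counts as correctly classified only if the student gives the right answer in a neighbourhood of it. For the sign of a continuous output, the usual strict inequality ensures this. The convention prevents a student from fitting examples by changes on sets of probability zero.

Call two weight vectors equivalent if their functions agree almost everywhere. This relation is definable, because a definable set is null exactly when its interior is empty. Hence there is a definable set $R\subset\Theta$ containing one point from each equivalence class. The *dimension* of the class is $k=\dim R$. *Almost every target* means every target whose representative lies outside a subset of $R$ of $k$-dimensional measure zero. Neither notion depends on the choice of $R$.

Clearly $k\le W$, and appendix C shows that $k\le d_{\rm VC}$. If $\Theta$ is open and each function determines its weights up to finitely many choices, then $k=W$ and our statements hold for Lebesgue-almost every weight vector.

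**Theorem 1.** *Under these assumptions, let $k\ge1$. For almost every target and every fixed $j\ge0$, the variable $mE_j$ converges in distribution as $m\to\infty$, its mean converges to the mean of the limit, and*

$$\lim_{m\to\infty}\mathrm{Prob}[E_j>r/m]\le 2^k\binom{k+j-1}{j}G_{k+j}(r)\qquad(r>0). \tag{5}$$

*For $j=0$ one has*

$$G_k(r)\le\lim_{m\to\infty}\mathrm{Prob}[E_0>r/m]\le2^kG_k(r), \tag{6}$$

$$k\le\lim_{m\to\infty}m\langle E_0\rangle\le u_*k, \tag{7}$$

*where $u_*=2.678\ldots$ is the root above $1$ of $2ue^{1-u}=1$. For every $k$ and $j$ the prefactor in (5) is optimal: for $k$ independent thresholds, the ratio of the two sides tends to $1$ as $r\to\infty$.*

The right-hand side of (5) depends on the machine and the distribution only through $k$. It is $2^k$ times the limit of the bound in [14] for one convex solution with $j$ discarded examples. With $\alpha=m/k$, the upper bound in (6) is exponentially small in $k$ for errors above the threshold $u_*/\alpha$. Here the limit $m\to\infty$ is taken first.

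The limiting variable has a geometric description. Let $\kappa$ be a symmetric measure on $\mathbb R^k\setminus\{0\}$ with finite first moment and with support spanning $\mathbb R^k$. Let $(a_i,\tau_i)$ be a Poisson process of intensity $\kappa(da)\,d\tau$ on $\tau>0$. Put

$$Z_j=\{v:\ a_i\cdot v>\tau_i\text{ for at most }j\text{ indices }i\}, \tag{8}$$

$$N(v)=\int(a\cdot v)_+\,\kappa(da),\qquad M_j=\max_{v\in Z_j}N(v). \tag{9}$$

Appendix C shows that $mE_j\to M_j$ for a suitable $\kappa$. Local descriptions of this kind go back to Amari [4] and to the theory of discontinuous likelihoods [18]. For a uniform bound we must also exclude all distant students, including those with degenerate or unbounded weights.

The maximum $M_0$ is attained at a vertex of the polytope $Z_0$ which is locally farthest from the origin. Such vertices were used in [19] to obtain the tail of the circumradius of isotropic cells. The mean number of all vertices is at least $2^k$ and can be much larger [20]. The next inequality implies that the mean number of nondegenerate locally farthest ones is at most $2^k$, for every $\kappa$.

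**Theorem 2.** *Let $\lambda$ be a measure on $\mathbb R^k$ with finite first moment, not carried by a proper subspace. Put*

$$\bar a=\int a\,d\lambda,\qquad B=\Big\{h:\int|a\cdot h|\,d\lambda\le1\Big\},$$

$$J(y)=\int|\det(a_1,\dots,a_k)|\ \mathbf 1[y\in\mathrm{cone}(a_1,\dots,a_k)]\ d\lambda(a_1)\cdots d\lambda(a_k),$$

*where the cone consists of the strictly positive combinations. Writing $|B|$ for the volume of $B$, one has*

$$J(\bar a)\le\frac{2^k}{|B|},\qquad J(y)\le\frac{2k\,2^k}{|B|}\quad\text{for every }y. \tag{10}$$

*The first bound is attained when $\lambda$ has $k$ atoms. For any fixed $y_0$, both bounds remain true if the condition $y\in\mathrm{cone}$ is replaced by the condition that $y+\delta y_0\in\mathrm{cone}$ for all small $\delta>0$.*

## 4. A VC theorem for linear machines at finite sample size

Consider the functions

$$f_v(\xi)=\mathrm{sign}(\phi_0(\xi)+v\cdot\phi(\xi)),\qquad v\in\mathbb R^k,$$

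with target $v=0$. For a perceptron in $\mathbb R^{k+1}$ with any target, take $\phi_0$ to be the component of the input along the target and $\phi$ the remaining components. We assume only that $\phi_0$ has a conditional density given $\phi$.

Put $\tau=|\phi_0|$ and $a=-\mathrm{sign}(\phi_0)\phi$. Apart from ties, the student $v$ errs when $a\cdot v>\tau$. Write the law of $(a,\tau)$ as $\kappa(da)\psi(a,\tau)\,d\tau$, with $\psi=0$ for $\tau\le0$, and define

$$\lambda_v(da)=\psi(a,a\cdot v)\,\kappa(da),\qquad N_v(h)=\int|a\cdot h|\,d\lambda_v,\qquad d\mathrm{Vol}(v)=\frac{dv}{|\{N_v\le1\}|}. \tag{11}$$

For regular densities, $N_v(h)$ is the first-order probability that $f_v$ and $f_{v+h}$ disagree. Thus Vol gives a small ball of radius $x$ in the disagreement distance a volume asymptotic to $x^k$. Its density is taken to be zero where $N_v$ is degenerate. We write $e(v)$ for the error of $f_v$.

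**Theorem 3.** *Fix any norm on $\mathbb R^k$. Let $R_j$ be the supremum of $\|v\|$ over the students with at most $j$ training errors. For every $m\ge k+j$ and every Borel set $A\subset(0,\infty)$,*

$$\mathrm{Prob}[R_j\in A]\le2k\,2^k\binom mk\binom{m-k}{j}\int_{\|v\|\in A}e(v)^j(1-e(v))^{m-k-j}\,d\mathrm{Vol}(v). \tag{12}$$

For $j=0$ the integral is the annealed volume of [11], taken with respect to Vol. Inequality (12) is therefore a continuous counterpart of the finite-class bound of [12].

**Corollary.** *Suppose that, for some norm and constants $c\ge1$ and $\epsilon_0>0$,*

$$c^{-1}\|h\|\le N_v(h)\le c\|h\|\quad\text{for all }h\text{ and almost all }v\text{ with }\|v\|\le\epsilon_0. \tag{13}$$

*Then, for $m\ge k$ and $0<\epsilon<1$,*

$$\mathrm{Prob}[E_0>\epsilon]\le2k\,(2c^2)^k\,b_k(m,\epsilon/c^2)+c_1\Delta(2m)\,e^{-m\epsilon_0/4c}. \tag{14}$$

Let $k\to\infty$ with $\alpha=m/k$, $c$ and $\epsilon_0$ fixed. Since $d_{\rm VC}\le k+1$, the last term vanishes once $\alpha$ exceeds a constant depending on $\epsilon_0/c$. The accuracy threshold then satisfies

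$$\epsilon_{\rm th}(\alpha)\le\frac{c^2u}{\alpha},\qquad\text{where }2c^2ue^{1-u}=1,\quad u>1. \tag{15}$$

For example, let $\phi_0$ be independent of $\phi$, with a fixed bounded density $g$ that is continuous and positive at $0$. Suppose that

$$0<\langle(\phi\cdot h)^2\rangle^{1/2}\le K\langle|\phi\cdot h|\rangle\qquad(h\ne0)$$

with $K$ independent of $k$. This allows any nondegenerate centred Gaussian vector $\phi$, or one with independent unbiased binary components. Then $N_v(h)=\langle|\phi\cdot h|\,g(-\phi\cdot v)\rangle$. Take $\|h\|=g(0)\langle|\phi\cdot h|\rangle$. By the Cauchy–Schwarz inequality, (13) holds with $c\to1$ as $\epsilon_0\to0$, uniformly in $k$. Hence

$$\epsilon_{\rm th}(\alpha)\le(u_*+o(1))/\alpha\qquad(\alpha\to\infty),$$

now with the thermodynamic limit taken first.

## 5. Discussion

Theorem 1 answers the question of [1] for definable classes with continuous positive input densities. For almost every target, every training scheme that fits the examples has error $O(k/m)$, with a universal constant. No symmetry between targets is required. The VC dimension enters the proof only to exclude students whose error stays bounded away from zero.

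The exceptional targets cannot be omitted. If the students are intervals and the target is the empty set, the worst student occupies the largest gap between uniform examples and has error of order $\ln m/m$. Likewise, the theorem makes no assertion about a teacher confined to a lower-dimensional subclass, such as a teacher with fewer hidden units than the student.

The same point bears on the warning in [1] about trying several architectures. A finite union of definable classes is definable, and its dimension is the largest of their dimensions. Thus (5) holds for the union, provided the target is generic in a class of that largest dimension.

Two limitations remain. First, the convergence in theorem 1 is not uniform over machines or targets, and we have justified the thermodynamic limit only for linear machines satisfying (13). Second, although the prefactor $2^k$ is optimal, we do not claim that the constant $u_*$ in (7) is optimal. The thresholds (4) show that it cannot be lowered below $3/2$.

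## Appendix A

We prove theorem 2. Suppose first that $\lambda$ has finite support. Absorbing the masses into the lengths of the vectors, we may take unit masses at $a_1,\dots,a_L$. Let $\mathcal I$ be the family of $k$-element index sets $I$ for which $(a_i)_{i\in I}$ is a basis whose cone contains $\bar a=\sum_i a_i$. Put $N(h)=\sum_i|a_i\cdot h|$. Since $\int e^{-N}=k!\,|B|$, the first bound in (10) reads

$$\sum_{I\in\mathcal I}|\det a_I|\int_{\mathbb R^k}e^{-N(h)}\,dh\le2^k. \tag{16}$$

For $L=k$ this is an equality. Assume that $q=L-k\ge1$.

Define $T:\mathbb R^k\to\mathbb R^L$ by $Th=(a_i\cdot h)_i$. Choose a linear map $S:\mathbb R^q\to\mathbb R^L$ such that $(z,h)\mapsto Sz+Th$ preserves volume. Let $g(t)=\exp(-\sum_i t_i)$ on the nonnegative orthant, and $g=0$ elsewhere. Put

$$\rho(z)=\int g(Sz+Th)\,dh,\qquad\chi(z)=\sup_h g(Sz+Th).$$

Then $\int\rho=1$. The difference of two unit exponential variables has density $e^{-|x|}/2$, so

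$$\int\rho^2=\int dh\int g(t)g(t+Th)\,dt=2^{-L}\int e^{-N}. \tag{17}$$

Next we bound $\int\chi$ from below by a decomposition into optimal bases, an idea familiar from linear programs with random costs [21]. Let $I\in\mathcal I$, and let $t\ge0$ vanish on $I$. If $t+Th\ge0$, then $a_i\cdot h\ge0$ for $i\in I$. Hence $\sum_i(Th)_i=\bar a\cdot h>0$ unless $h=0$. Thus $t$ is the unique maximizer of $g$ on $t+T\mathbb R^k$.

It follows that the faces $\{t\ge0:t_I=0\}$, $I\in\mathcal I$, project to regions of $z$-space that overlap only in null sets. The map $(t,h)\mapsto t+Th$, restricted to $t_I=0$, has Jacobian $|\det a_I|$. The projection $t\mapsto z$ of the face therefore has the same Jacobian. Since $g$ has integral $1$ over each face,

$$\int\chi\ge\sum_{I\in\mathcal I}|\det a_I|. \tag{18}$$

Finally, $g(t+t')\ge g(t)g(t')$ and $g(2t)=g(t)^2$. Therefore

$$\rho(z+z')\ge\rho(z)\chi(z'),\qquad\chi(2z)=\chi(z)^2.$$

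The Prékopa–Leindler inequality [22] states that nonnegative functions with $H((z+z')/2)\ge\sqrt{F(z)F'(z')}$ satisfy $(\int H)^2\ge\int F\int F'$. Apply it with $H(z)=\rho(2z)$, $F=\rho^2$ and $F'=\chi^2$. This gives

$$2^{-2q}\ge\int\rho^2\cdot2^{-q}\int\chi.$$

Together with (17) and (18), it proves (16).

For general $\lambda$, both sides of the first bound depend only on the finite measure obtained by projecting $|a|\lambda(da)$ to the unit sphere. Approximate this measure weakly by measures of finite support. The vectors $\bar a$ and the volumes $|B|$ converge. The integrand of $J$ is jointly lower semicontinuous in $(a_1,\dots,a_k,y)$. The bound therefore passes to the limit.

For the second bound, add to $\lambda$ a unit mass at $\delta y-\bar a$, with $\delta>0$. The new first moment is $\delta y$, and $J(y)$ does not decrease. Letting $\delta\to0$ gives

$$J(y)\le2^k/|B'|,\qquad B'=\Big\{h:\int|a\cdot h|\,d\lambda+|\bar a\cdot h|\le1\Big\}.$$

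If $\bar a=0$, then $B'=B$. Otherwise let $\beta=\max_{h\in B}\bar a\cdot h\le1$, attained at $h_0$. Let $A_0$ be the $(k-1)$-volume of $B\cap\bar a^\perp$, divided by $|\bar a|$. By Brunn's theorem [22], the central section of a symmetric convex body is the largest of its parallel sections, so $|B|\le2\beta A_0$. The body $B'$ contains this central section and the points $\pm h_0/(1+\beta)$. Hence

$$|B'|\ge\frac{2\beta A_0}{k(1+\beta)}\ge\frac{|B|}{2k}.$$

For the last assertion of the theorem, apply the first bound after adding a unit mass at $\delta y_0$, or the second bound at $y+\delta y_0$. Then let $\delta\to0$ and use Fatou's lemma. ∎

## Appendix B

We prove theorem 3 and its corollary, and then the bounds for $M_j$.

*Selection of a vertex.* Define $Z_j$ by (8), using the $m$ examples. Ties do not affect $R_j$, since every $\tau_i$ is positive and $v$ can be shrunk slightly. The set $Z_j$ is the union of the polyhedra obtained by deleting $j$ constraints. On the event $R_j<\infty$ these are polytopes.

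Because the $\tau_i$ have conditional densities, almost surely no $k+1$ of the hyperplanes meet, and the norm is differentiable at every vertex. By Fubini's theorem, we can fix $y_0$ which almost surely lies in no span of $k-1$ of the $a_i$.

Among the points of $Z_j$ of largest norm, choose one maximizing $y_0\cdot v$. The maximizers of a convex function on a polytope form a union of faces. We can therefore take this point $v$ to be a vertex of one of the polytopes. Number its hyperplanes $1,\dots,k$, let $h_1,\dots,h_k$ be the basis dual to $a_1,\dots,a_k$, and let $y$ be the gradient of the norm at $v$.

The edges leave $v$ in the directions $-h_i$, so $y\cdot h_i\ge0$. If $y\cdot h_i=0$, convexity shows that the norm is maximal along that edge, and then $y_0\cdot h_i>0$. Consequently

$$y+\delta y_0\in\mathrm{cone}(a_1,\dots,a_k)\quad\text{for all small }\delta>0. \tag{19}$$

Moreover, $v$ violates exactly $j$ constraints. Otherwise $v+th_1$ would lie in $Z_j$ for small $t>0$, contradicting the choice of $v$.

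*Counting.* Given independent vectors $a_1,\dots,a_k$, the substitution $\tau_i=a_i\cdot v$ has Jacobian $|\det(a_1,\dots,a_k)|$. Each of the remaining examples is violated independently with probability $e(v)$. The mean number of vertices with the above properties and with $\|v\|\in A$ is therefore

$$\binom mk\binom{m-k}{j}\int_{\|v\|\in A}e(v)^j(1-e(v))^{m-k-j}J_v\,dv. \tag{20}$$

Here $J_v$ is the integral of theorem 2 for the measure $\lambda_v$, with condition (19).

The first moment of $\lambda_v$ is finite for almost every $v$, because its integral over $|v|\le r$ is at most a constant times $r^{k-1}$. If $\lambda_v$ is carried by a proper subspace, then $J_v=0$. The second bound in (10) now gives (12). ∎

*The corollary.* Integration along rays gives $e(v)=\int_0^1N_{sv}(v)\,ds$. By (13) and the continuity of $e$,

$$\|v\|/c\le e(v)\le c\|v\|\qquad(\|v\|\le\epsilon_0).$$

If a compatible student lies outside this ball, convexity gives one on its boundary, with error at least $\epsilon_0/c$. The same applies to a perceptron outside the hemisphere described by $v$. By (2), this event accounts for the last term in (14).

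Otherwise, $E_0>\epsilon$ implies $\epsilon/c<R_0\le\epsilon_0$. On the ball, $d\mathrm{Vol}\le c^k\,dv/|\{\|\cdot\|\le1\}|$. Substituting $x=\|v\|/c$ in (12) bounds the probability by

$$2k(2c^2)^k\binom mk\int_{\epsilon/c^2}^1kx^{k-1}(1-x)^{m-k}\,dx=2k(2c^2)^k\,b_k(m,\epsilon/c^2).\qquad∎$$

*The Poisson model.* There are finitely many neighbourhoods of points in the support of $\kappa$ such that every unit vector has uniformly positive scalar product with one of them. Each neighbourhood contains infinitely many $a_i$, so $Z_j$ is almost surely bounded. Only finitely many hyperplanes meet a bounded set. The selection of a vertex therefore applies with the norm $N$.

Now $\lambda_v$ is the restriction of $\kappa$ to $a\cdot v>0$. For almost every $v$,

$$\int a\,d\lambda_v=\nabla N(v),\qquad\int|a\cdot h|\,d\lambda_v=N(h).$$

We may thus use the *first* bound in (10), with $B=\{N\le1\}$. The number of constraints violated by $v$ is Poisson with mean $N(v)$. The multivariate Mecke formula [23], which is the Poisson form of (20), gives

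$$\mathrm{Prob}[M_j>r]\le\frac{2^k}{k!\,j!}\int_{N>r}N^je^{-N}\frac{dv}{|B|}=2^k\binom{k+j-1}{j}G_{k+j}(r). \tag{21}$$

The law of $M_j$ has no atoms, since the vertices have densities.

For the lower bound, consider the unique vertex of $Z_0$ maximizing $y_0\cdot v$. Its density is $e^{-N(v)}$ times a function constant on rays. Its value of $N$ therefore has tail exactly $G_k$, and $\mathrm{Prob}[M_0>r]\ge G_k(r)$. In particular $\langle M_0\rangle\ge k$.

By (21), $\langle e^{\beta M_0}\rangle\le2^k(1-\beta)^{-k}$ for $0<\beta<1$. Jensen's inequality with $\beta=1-1/u_*$ gives $\langle M_0\rangle\le u_*k$.

*Optimality.* For independent thresholds, $M_j$ is the maximum over a choice of direction on each axis and a division of the $j$ errors among the axes. There are $2^k\binom{k+j-1}{j}$ choices. Each gives the sum of a different set of $k+j$ independent unit exponential gaps.

Two such sums can be written as $X+Y$ and $X+Y'$, with $X,Y,Y'$ independent and $X$ containing at most $k+j-1$ gaps. The variable $\min(Y,Y')$ has a finite exponential moment of order $3/2$. Hence the probability that both sums exceed $r$ is $O(r^{k+j-2}e^{-r})=o(G_{k+j}(r))$. Bonferroni's inequality shows that (21) is asymptotically an equality as $r\to\infty$.

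## Appendix C

To complete theorem 1, we prove that $mE_j\to M_j$ in distribution, with uniform exponential tails.

We use definable choice, $C^2$ cell decomposition and the fibre dimension formula [15]. We also use the following consequence of L-regular decomposition [24]. The members of a definable family of subsets of $\mathbb R^k$, each of dimension less than $k$, can be covered by a bounded number of Lipschitz graphs over hyperplanes. The Lipschitz constants are bounded, and the graphs depend definably on the member.

*Step 1: local coordinates.* Identify each $k$-dimensional cell of $R$ with an open set $U\subset\mathbb R^k$. Let $A^\pm$ consist of the points of $U\times\Omega$ near which $f=\pm1$ almost everywhere. These sets are open and definable. Their complement $S$ has dimension at most $k+n-1$.

Let $S'$ be the part of $S$ near which it is a $C^2$ hypersurface separating $A^+$ from $A^-$. Cell decomposition gives $\dim(S\setminus S')\le k+n-2$. Indeed, if both sides of a hypersurface piece belonged to the same $A^\pm$, so would the piece. We denote fibres by $S_w\subset\Omega$ and $S^\xi\subset U$.

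Remove from $U$ a closed definable set of smaller dimension so that, for every remaining $w$:

- $S_w$ is null, and $f_w=\pm1$ almost everywhere on $A_w^\pm$;
- the projection $S'\to U$ is a submersion over $w$.

The second property uses Sard's theorem. The first implies that $w\mapsto f_w$ is continuous in $L^1(P)$.

For $z\in S'_w$, let $\mathbf n(z)$ be the unit normal pointing into $A_w^+$. Define $u(z)\in\mathbb R^k$ by requiring $(u(z),\mathbf n(z))$ to be normal to $S'$.

Let $T$ be open and relatively compact in $S'_w$. The coordinates $\xi=z+s\mathbf n(z)$, with $z\in T$ and $|s|<s_0$, describe a tube with Jacobian $1+O(s)$. By the implicit function theorem, uniformly in this tube and for small $v$,

$$\xi\in A^\pm_{w+v}\quad\text{whenever}\quad\pm(s+u(z)\cdot v)>C|v|^2. \tag{22}$$

*Step 2: inputs outside the tube.* Write $D(w,r)$ for a Euclidean ball. We claim that, for almost every $w$ and every $\delta>0$, all sufficiently large $T$ satisfy

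$$\limsup_{r\to0}\frac1r\,P[\xi\text{ is outside the tube and }S^\xi\cap D(w,r)\ne\emptyset]\le\delta. \tag{23}$$

For almost every $\xi$, the fibres of $S$ and $S\setminus S'$ have dimensions at most $k-1$ and $k-2$, respectively. Cover $S^\xi$ by a union $\Gamma^\xi$ of Lipschitz graphs as above. A ball of radius $r$ centred on $\Gamma^\xi$ contains a part of it with $(k-1)$-dimensional measure between $cr^{k-1}$ and $Cr^{k-1}$.

Exhaust $S'$ by increasing relatively compact open sets $O_l$, and put $F_l=S\setminus O_l$. Restrict $(k-1)$-dimensional measure to the points of $\Gamma^\xi\cap U$ within distance $1/l$ of $F_l^\xi$. Let $\sigma_l$ be the average of this measure over $\xi$.

These restricted sets decrease to $(S\setminus S')^\xi$, which has measure zero. Thus $\sigma_l$ decreases to zero on bounded sets, and the density of its absolutely continuous part decreases to zero almost everywhere. For small $r$,

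$$cr^{k-1}P[F_l^\xi\cap D(w,r)\ne\emptyset]\le\sigma_l(D(w,2r)).$$

Apply Lebesgue's differentiation theorem and choose $l$ large. By compactness, the inputs for which $O_l^\xi$ meets $D(w,r)$ lie, for small $r$, in the tube over any $T$ containing $(\overline{O_l})_w$. This proves (23).

Take such a $w$ as the target. An input with $S^\xi\cap D(w,r)=\emptyset$ has a constant label throughout the ball. Hence (22) and (23) give

$$e_{f_{w+v}}=N(v)+o(|v|),\qquad N(v)=\int_{S'_w}|u(z)\cdot v|\,p(z)\,dz, \tag{24}$$

where $dz$ is surface measure. The integral is finite: the upper estimate from one tube bounds the contribution of every larger tube.

*Step 3: $N$ is a norm.* The set of $w$ for which the vectors $u(z)$ fail to span $\mathbb R^k$ is definable. If it had interior, definable choice would give, on a smaller open set, a nonvanishing $C^2$ vector field orthogonal to all the $u(z)$.

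Straighten this field and project along its flow lines, keeping $\xi$ fixed. Every point of $S'$ is critical for the projection, so its image is null by Sard's theorem. The image of $S\setminus S'$ is null by dimension. By Fubini's theorem, there is a flow segment along which almost every input has a constant label. This contradicts the inequivalence of distinct points of $R$.

Thus $N$ is a norm for almost every $w$. Choose $z_1,\dots,z_k$ with independent $u(z_i)$. By (22), almost every nearby $k$-tuple of inputs is shattered, which proves $k\le d_{\rm VC}$.

*Step 4: students with small error have nearby representatives.* We claim that, for almost every $w$, any sequence $w_l\in R$ with $f_{w_l}\to f_w$ in $L^1(P)$ eventually lies in the chart of $w$ and converges to $w$.

Let $Y\subset R\times\Omega^k$ consist of the tuples $(w',z_1,\dots,z_k)$ with every $z_i$ on the boundary of $\{f_{w'}=1\}$. Then $\dim Y\le k+k(n-1)=kn$. The part of $Y$ over the complement of our charts has smaller dimension. By cell decomposition, there is a closed definable $X\subset\Omega^k$ of dimension less than $kn$ with the following property. Outside $X$, the set $Y$ is locally a finite union of graphs of continuous maps from $\Omega^k$ into the charts.

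The tuples $(w,z_1,\dots,z_k)$ with $z_i\in S'_w$ and independent $u(z_i)$ form a manifold of dimension $kn$. Its tangent vectors $(v,\zeta_1,\dots,\zeta_k)$ satisfy

$$u(z_i)\cdot v+\mathbf n(z_i)\cdot\zeta_i=0.$$

Its projection to $\Omega^k$ is therefore a local diffeomorphism. By step 3 and the fibre dimension formula, almost every $w$ has such a tuple $z\notin X$.

Every neighbourhood of $z_i$ carries both labels of $f_w$ with positive probability. The same is eventually true for $f_{w_l}$. Hence there are $z^{(l)}\to z$ with $(w_l,z^{(l)})\in Y$. Every subsequence of $w_l$ has a further subsequence on one of the continuous graphs, and this converges in a chart. By $L^1$ continuity its limit represents $f_w$, so it equals $w$. This proves the claim.

Consequently, for every $r_0>0$ there is $\epsilon_0>0$ such that each student with error below $\epsilon_0$ is equivalent to some $w+v$ with $|v|\le r_0$. By (2), the probability that any other student makes at most $j$ errors is exponentially small in $m$.

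*Step 5: convergence.* By our convention, a student equivalent to $w+v$ errs on every example in $A_{w+v}^{-\bar f(\xi_i)}$. Conversely, Fubini's theorem shows that, almost surely, for almost every $v$ the representative $w+v$ is correct on every example in $A_{w+v}^{\bar f(\xi_i)}$.

By step 3, there are finitely many small pieces $T_1,\dots,T_L$ of $S'_w$ and $c>0$ such that every unit vector $v$ satisfies $u\cdot v\ge2c$ or $u\cdot v\le-2c$ throughout one piece. Choose $r_0$ small. By (22), a student with $t\le|v|\le r_0$ errs throughout one of the $2L$ half-tubes

$$\{z\in T_l,\ 0<\pm s<ct\}.$$

Each has probability at least $c't$, for some $c'>0$. The probability that such a student makes at most $j$ errors is thus at most $2L\,b_{j+1}(m,c't)$. With (24) and step 4, this shows that $mE_j$ has exponential tails uniformly in $m$. It also lets us restrict attention to students $w+v/m$ with $|v|\le\ell$, for large fixed $\ell$.

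Choose $T$ as in (23). With probability at least $1-\delta\ell-o(1)$, no example outside the tube affects these students. Inside the tube, only a bounded range of $ms$ matters. On this range, the points $(z,ms)$ form a binomial process whose intensity converges uniformly to $p(z)\,dz\,ds$. They therefore converge in total variation to the corresponding Poisson process. Poisson points with $z\notin T$ affect $|v|\le\ell$ with probability at most $2\ell\int_{S'_w\setminus T}|u|p\,dz$, which is small for large $T$.

For a point with rescaled coordinates $(z,s)$, put $\tau=|s|$ and $a=-\mathrm{sign}(s)u(z)$, and discard it if $a=0$. This gives the model (8), with a symmetric $\kappa$ and with $N$ as in (24). By (22), the true constraints differ from $a\cdot v\le\tau$ by at most $C\ell^2/m$.

Only finitely many positive $\tau_i$ are involved. Choose first $\ell$, then $T$, and finally $m$ large. For any $\eta>0$, we obtain a coupling in which, with probability as close to one as desired, the rescaled students with at most $j$ errors lie in $(1+\eta)Z_j$ and include almost every point of $(1-\eta)Z_j$. Since $Z_j$ is a finite union of polytopes with the origin in their interiors, the missing null set does not affect the supremum of $N$.

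Equation (24) now gives $mE_j\to M_j$ in distribution. The exponential tails give convergence of the means. The bounds of appendix B complete the proof of theorem 1. ∎
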